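\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{\LARGE \bf
A Short Proof of the Consistency of Maximum Likelihood Estimators for Bernoulli Autoregressive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A Bernoulli Autoregressive (BAR) process is a Markov chain in which the binary state of each node of a directed graph is driven by the previous states of its parents. Xie, Katselis, Beck and Srikant proved that the Maximum Likelihood (ML) estimator of its parameters is strongly consistent. We give a simpler proof, for both variants of the model. One application of the arithmetic--geometric mean inequality shows that the estimated transition probabilities converge, and the parameters are explicit functions of these probabilities. The proof needs no Kullback--Leibler divergence, no Pinsker inequality, no separate identifiability argument and no compactness. Its only external input is the Ergodic Theorem for finite Markov chains, and we show that this too can be avoided by counting.
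\end{abstract}

\section{INTRODUCTION}

Opinions, infections and gene activity are often modeled as binary variables that influence one another over a network, and one would like to learn these influences from a single observed trajectory. The Bernoulli Autoregressive (BAR) model of Katselis, Beck and Srikant \cite{katselis} is a basic setting for this problem. The main result of Xie, Katselis, Beck and Srikant \cite[Theorem 1]{xie} is that the Maximum Likelihood (ML) estimator is strongly consistent for the BAR model with positive correlations. They extend it to the \emph{generic} model, which also allows negative correlations \cite[Section V]{xie}.

The proof in \cite{xie} builds on Ranneby \cite{ranneby} and has three parts. First, the estimated transition matrix is compared with the empirical one, using the Ergodic Theorem, the Kullback--Leibler divergence and Pinsker's inequality. Second, the map from parameters to transition matrices is shown to be injective, with a separate case analysis for each variant. Third, a compactness argument transfers the convergence to the parameters.

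Another route is the classical one of Wald \cite{wald}; see \cite[Appendix A.2]{laredo} for Markov chains. It avoids Pinsker's inequality. Beyond the Ergodic Theorem, however, it still needs the continuity of the limiting log-likelihood, the strict positivity of the Kullback--Leibler divergence, identifiability and compactness. Bykhovskaya and Meddahi \cite[Theorem 11]{bykhovskaya} treat a much larger class of binary time series, assuming a compact parameter set on which the success probabilities stay away from $0$ and $1$. Juditsky \emph{et al.} \cite{juditsky} study Bernoulli processes with a linear link through convex optimization and martingale concentration. Sample complexity for the BAR model is studied in \cite{thesis}.

In this paper, we work with the likelihood ratio itself. Its $2T$-th root, where $T$ is the number of observed transitions, is a geometric mean, and it is at least $1$ at the ML estimator. The corresponding arithmetic mean is, up to a vanishing error, $1$ minus a sum of squares. The squares must therefore tend to zero, which says that the estimated transition matrix converges. Explicit formulas for the parameters then replace both identifiability and compactness.

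The ingredients are known, and our contribution is the short proof assembled from them. The first step is a Markov chain form of the basic Hellinger inequality that van de Geer \cite{geer} used for independent observations. The formulas in the second step underlie the closed-form estimators in \cite[Sections IV and VI]{xie}, but are not applied to the ML estimator there.

Section \ref{sec:model} recalls the model, and Section \ref{sec:ML} contains the complete proof. Section \ref{sec:finite}, which that proof does not need, shows how to do without the Ergodic Theorem. Section \ref{sec:generic} treats the generic model and Section \ref{sec:concl} concludes.

\textbf{Notation}: We write $[p]=\{1,\dots,p\}$. In $\mathbb{R}^p$, $\mathbf{0}$ and $\mathbf{1}$ are the constant vectors and $\mathbf{e}_j$ is the $j$-th unit vector. The indices $\bu,\bv$ range over $\{0,1\}^p$. Transposition is denoted by $\top$, so $\mathbf{M}^T$ is a matrix power.

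\section{THE BAR MODEL WITH POSITIVE CORRELATIONS}
\label{sec:model}

Fix $b_{min}\in(0,1)$ and $0<\rho_{min}<\rho_{max}<1$. Let $\Theta$ consist of all $\theta=(\mathbf{A},\mathbf{b},\rho_w)$ such that, for $i,j\in[p]$,
\begin{gather*}
a_{ij}\geq 0,\qquad \sum_{j=1}^p a_{ij}+b_i=1,\\
b_i\geq b_{min},\qquad \rho_{min}\leq\rho_{w_i}\leq\rho_{max}.
\end{gather*}
Here $a_{ij}$ is the weight of the edge from node $j$ to node $i$, and $\mathbf{a}_i^\top$ denotes row $i$ of $\mathbf{A}$. Given the past and the noise, the entries of the state $\mathbf{X}(k+1)\in\{0,1\}^p$ are drawn independently as
\begin{equation}\label{eq:BAR}
X_i(k+1)\sim\mathrm{Ber}\left(\mathbf{a}_i^\top\mathbf{X}(k)+b_iW_i(k+1)\right).
\end{equation}
The noise variables $W_i(k+1)\sim\mathrm{Ber}(\rho_{w_i})$ are independent of each other and of the past. As in \cite{xie}, the initial law $P_{\mathbf{X}(0)}$ is arbitrary and does not depend on $\theta$.

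Averaging over the noise gives the transition probabilities
\begin{equation}\label{eq:trans}
p_{\bu\bv}(\theta)=\prod_{i=1}^p q_i(\bu)^{v_i}\left(1-q_i(\bu)\right)^{1-v_i},
\end{equation}
where $q_i(\bu)=\mathbf{a}_i^\top\bu+b_i\rho_{w_i}$. They are all positive, because
\begin{equation}\label{eq:pos}
0<b_i\rho_{w_i}\leq q_i(\bu)\leq 1-b_i(1-\rho_{w_i})<1.
\end{equation}
We denote the true parameter by $\theta_0\in\Theta$ and abbreviate $p_{\bu\bv}=p_{\bu\bv}(\theta_0)$.

\section{MAXIMUM LIKELIHOOD ESTIMATION}
\label{sec:ML}

Let $N_{\bu\bv}$ count the transitions from $\bu$ to $\bv$ in the observed path $\mathbf{x}(0),\dots,\mathbf{x}(T)$, so that $\sum_{\bu,\bv}N_{\bu\bv}=T$. An ML estimator is any maximizer over $\Theta$ of the likelihood
\begin{equation}\label{eq:lik}
\Lambda_T(\theta)=P_{\mathbf{X}(0)}(\mathbf{x}(0))\prod_{\bu,\bv}p_{\bu\bv}(\theta)^{N_{\bu\bv}}.
\end{equation}

We use the Ergodic Theorem in the following form. A finite Markov chain with positive transition probabilities has a stationary distribution $\pi$ with positive entries, and for every initial law,
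\begin{equation}\label{eq:erg}
\frac{N_{\bu\bv}}{T}\xrightarrow[T\to\infty]{\rm a.s.}\pi_{\bu}p_{\bu\bv}\qquad\text{for all }\bu,\bv.
\end{equation}
This is \cite[Theorem 1.10.2]{norris} for the irreducible chain of pairs $(\mathbf{X}(k),\mathbf{X}(k+1))$.

We measure the error in row $\bu$ of the transition matrix by the squared Hellinger distance
\begin{equation}\label{eq:h}
\begin{split}
h_{\bu}(\theta)&=\frac12\sum_{\bv}\left(\sqrt{p_{\bu\bv}(\theta)}-\sqrt{p_{\bu\bv}}\right)^2\\
&=1-\sum_{\bv}\sqrt{p_{\bu\bv}(\theta)\,p_{\bu\bv}}.
\end{split}
\end{equation}
The second line follows by expanding the square, since both rows sum to $1$.

\begin{theorem}\label{thm:main}
For the BAR model (\ref{eq:BAR}), with probability one, every sequence $\hat\theta_T\in\Theta$ satisfying $\Lambda_T(\hat\theta_T)\geq\Lambda_T(\theta_0)$ for all $T$ converges to $\theta_0$. In particular, the ML estimator is strongly consistent.
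\end{theorem}

\begin{proof}
Fix a trajectory for which (\ref{eq:erg}) holds and $P_{\mathbf{X}(0)}(\mathbf{x}(0))>0$.

\noindent\textbf{\emph{Convergence of the transition probabilities}}: Let $r_{\bu\bv}=(p_{\bu\bv}(\hat\theta_T)/p_{\bu\bv})^{1/2}$. The arithmetic--geometric mean inequality with weights $N_{\bu\bv}/T$ gives
\begin{equation}\label{eq:key}
\begin{split}
1&\leq\left(\frac{\Lambda_T(\hat\theta_T)}{\Lambda_T(\theta_0)}\right)^{\frac1{2T}}
=\prod_{\bu,\bv}r_{\bu\bv}^{N_{\bu\bv}/T}
\leq\sum_{\bu,\bv}\frac{N_{\bu\bv}}{T}\,r_{\bu\bv}\\
&=\sum_{\bu,\bv}\pi_{\bu}p_{\bu\bv}r_{\bu\bv}+o(1)\\
&=1-\sum_{\bu}\pi_{\bu}h_{\bu}(\hat\theta_T)+o(1).
\end{split}
\end{equation}
The second line follows from (\ref{eq:erg}), because the sum is finite and $0\leq r_{\bu\bv}\leq p_{\bu\bv}^{-1/2}$ for every $T$. The third line is (\ref{eq:h}). Since $\pi_{\bu}>0$ and $h_{\bu}\geq0$, each $h_{\bu}(\hat\theta_T)$ tends to $0$. Thus $p_{\bu\bv}(\hat\theta_T)\to p_{\bu\bv}$ for all $\bu,\bv$.

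\noindent\textbf{\emph{Convergence of the parameters}}: For every $\theta\in\Theta$, the marginals of (\ref{eq:trans}) are $q_i(\bu)=\sum_{\bv:\,v_i=1}p_{\bu\bv}(\theta)$, and
\begin{equation}\label{eq:inv}
\begin{gathered}
a_{ij}=q_i(\mathbf{e}_j)-q_i(\mathbf{0}),\\
b_i=1-\sum_{j=1}^pa_{ij},\qquad
\rho_{w_i}=\frac{q_i(\mathbf{0})}{b_i}.
\end{gathered}
\end{equation}
Evaluated at $\hat\theta_T$, these quantities converge in turn to their values at $\theta_0$, where $b_i>0$. Hence $\hat\theta_T\to\theta_0$.
\end{proof}

\textbf{Remark}: The theorem covers every way of breaking ties, and maximizers over any subset of $\Theta$ that contains $\theta_0$. Moreover, the proof uses positivity only at $\theta_0$. It remains valid if the likelihood is maximized with $b_i,\rho_{w_i}$ allowed to range over $[0,1]$, since the estimate of $b_i$ is positive for large $T$. The estimator therefore need not know $b_{min}$, $\rho_{min}$ or $\rho_{max}$.

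\section{A FINITE-SAMPLE BOUND}
\label{sec:finite}

In this section, we obtain the convergence of the transition probabilities without any law of large numbers. A fixed wrong parameter beats $\theta_0$ with exponentially small probability, and only polynomially many parameters need to be tried. Bounds of this kind are usually proved by covering the model \cite{wong}. Here we count tables of transitions instead, as in the method of types \cite{csiszar}. The matrix $\mathbf{M}$ below is due to Kazakos \cite{kazakos}, and its comparison with the average of the two transition matrices appears in \cite{daskalakis}.

\begin{theorem}\label{thm:finite}
Let $\gamma=\min_{\bu,\bv}p_{\bu\bv}$ and $\varepsilon\in(0,1]$. Call $\theta\in\Theta$ \emph{far} if $\max_{\bu}h_{\bu}(\theta)\geq\varepsilon$. For every $T\geq1$, the probability that some far $\theta$ satisfies $\Lambda_T(\theta)\geq\Lambda_T(\theta_0)$ is at most
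\begin{equation}\label{eq:finite}
(T+1)^{4^p}\left(1-\gamma\varepsilon/2\right)^{\lfloor T/2\rfloor}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a far $\theta$, and let $\mathbf{M}$ have entries $m_{\bu\bv}=\sqrt{p_{\bu\bv}(\theta)p_{\bu\bv}}$. By (\ref{eq:h}), row $\bv$ of $\mathbf{M}$ sums to $1-h_{\bv}(\theta)\in[0,1]$. Hence row $\bu$ of $\mathbf{M}^2$ sums to
\begin{align*}
\sum_{\bv}m_{\bu\bv}(1-h_{\bv}(\theta))
&\leq\sum_{\bv}\frac{p_{\bu\bv}(\theta)+p_{\bu\bv}}{2}(1-h_{\bv}(\theta))\\
&\leq1-\gamma\varepsilon/2.
\end{align*}
A path with $\Lambda_T(\theta)\geq\Lambda_T(\theta_0)$ has probability $\Lambda_T(\theta_0)\leq\sqrt{\Lambda_T(\theta)\Lambda_T(\theta_0)}$. Summing the right side over all paths gives
\begin{equation}\label{eq:single}
\begin{split}
P\left(\Lambda_T(\theta)\geq\Lambda_T(\theta_0)\right)
&\leq\sum_{\bu,\bv}P_{\mathbf{X}(0)}(\bu)(\mathbf{M}^T)_{\bu\bv}\\
&\leq(1-\gamma\varepsilon/2)^{\lfloor T/2\rfloor}.
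\end{split}
\end{equation}

By (\ref{eq:lik}), the function $\theta\mapsto\Lambda_T(\theta)/\Lambda_T(\theta_0)$ depends on the path only through the table $(N_{\bu\bv})$, and there are at most $(T+1)^{4^p}$ tables. For each table for which this ratio is at least $1$ at some far parameter, select one such parameter. The resulting list is not random, and whenever some far parameter has ratio at least $1$, so does a member of the list. Summing (\ref{eq:single}) over the list proves the theorem.
\end{proof}

The bound (\ref{eq:finite}) is summable in $T$. The Borel--Cantelli lemma, applied for $\varepsilon=1,1/2,1/3,\dots$, shows that almost surely $\max_{\bu}h_{\bu}(\hat\theta_T)\to0$ for every sequence as in Theorem~\ref{thm:main}. Together with (\ref{eq:inv}), this proves Theorem~\ref{thm:main} without (\ref{eq:erg}). We make no claim that the dependence of (\ref{eq:finite}) on $p$ is sharp.

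\section{THE GENERIC BAR MODEL}
\label{sec:generic}

The generic model has a second matrix $\tilde{\mathbf{A}}$, which carries the negative influences. The Bernoulli parameter in (\ref{eq:BAR}) becomes
\begin{equation*}
\mathbf{a}_i^\top\mathbf{X}(k)+\tilde{\mathbf{a}}_i^\top(\mathbf{1}-\mathbf{X}(k))+b_iW_i(k+1).
\end{equation*}
The parameter space $\tilde\Theta$ consists of all $(\mathbf{A},\tilde{\mathbf{A}},\mathbf{b},\rho_w)$ with the same bounds on $b_i$ and $\rho_{w_i}$ as before, and with
\begin{equation*}
a_{ij},\tilde a_{ij}\geq0,\quad a_{ij}\tilde a_{ij}=0,\quad
\sum_{j=1}^p(a_{ij}+\tilde a_{ij})+b_i=1.
\end{equation*}

\begin{theorem}\label{thm:generic}
Theorems \ref{thm:main} and \ref{thm:finite} hold for the generic BAR model, with $\tilde\Theta$ in place of $\Theta$.
\end{theorem}

\begin{proof}
Relations (\ref{eq:trans}) and (\ref{eq:pos}) hold with
\begin{equation*}
q_i(\bu)=\mathbf{a}_i^\top\bu+\tilde{\mathbf{a}}_i^\top(\mathbf{1}-\bu)+b_i\rho_{w_i}.
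\end{equation*}
The only other property of the model used above is (\ref{eq:inv}). To replace it, let $d_{ij}=q_i(\mathbf{e}_j)-q_i(\mathbf{0})=a_{ij}-\tilde a_{ij}$. Since $a_{ij}$ and $\tilde a_{ij}$ are nonnegative and at least one of them is zero,
\begin{gather*}
a_{ij}=\max\{d_{ij},0\},\qquad \tilde a_{ij}=\max\{-d_{ij},0\},\\
b_i=1-\sum_{j=1}^p|d_{ij}|,\qquad
\rho_{w_i}=\frac{q_i(\mathbf{0})-\sum_{j=1}^p\tilde a_{ij}}{b_i}.
\end{gather*}
These expressions are continuous in the transition probabilities wherever $b_i>0$, so the parameters converge as before.
\end{proof}

\textbf{Remark}: These formulas recover the parameters from the transition matrix. They therefore also prove the identifiability of the generic model, which is Theorem 4 of \cite{xie}.

\section{CONCLUSIONS}
\label{sec:concl}

For both BAR models, the strong consistency of ML estimation follows from the single chain of inequalities (\ref{eq:key}) and explicit formulas for the parameters. The argument applies to any estimator whose likelihood is at least that of the true parameter. Counting transition tables can replace the Ergodic Theorem, and gives an exponential error bound.

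\end{document}
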